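# Dynamic Pricing with Additive Demand Shocks: Optimal Regret and the Hellinger Modulus

Claude

*Autonomous unpublished manuscript*

## Abstract

A monopolist faces a linear demand curve with unknown coefficients and additive i.i.d. shocks with mean-zero law $F$. With Gaussian shocks, the smallest achievable regret over $T$ periods is of order $\sqrt T$. We study how it depends on $F$. Let $\omega_t$ be the largest $w\le1$ such that every shift of $F$ by at most $w$ lies within squared Hellinger distance $1/t$ of $F$, and let $S_F(T)=\omega_1+\dots+\omega_T$. For every $F$, every policy has worst-case regret at least a constant times $S_F(T)$. For one product and known $F$, this order is attained under a power-law condition on the Hellinger distance. It is attained up to a factor $\log T$ if that distance is merely Hölder continuous and the variance is finite. Regret of order $\sqrt T$ is unavoidable exactly when $F$ has finite Fisher information. The optimal order is $\log T$ for uniform and exponential shocks, and gamma shocks produce every exponent in $(0,1/2)$. We also give one semi-myopic policy that knows neither $F$ nor $T$ and has regret $O(S_F(T)+\sigma^2\log T)$ for every law of finite variance $\sigma^2$ that satisfies the Csörgő–Révész condition with a given constant. For log-concave laws of bounded variance it is therefore within a constant factor, at every horizon, of the best policy that knows $F$. This guarantee extends to several products and to smooth nonlinear demand with strongly concave revenue.

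**Keywords:** Revenue management, pricing, sequential estimation, nonregular models, adaptive estimation.

## 1 Introduction

A seller who varies prices in order to learn about demand pays for the information in lost revenue. How much must be paid depends on the noise that obscures the market's response, and that dependence is the subject of this paper.

**Overview of the problem.** We adopt the model of Keskin and Zeevi (2014). Demand is a linear function of price plus a shock, and performance is measured by *regret*, the expected revenue lost relative to a seller who knows the demand curve. For Gaussian shocks, Keskin and Zeevi prove that regret is at least of order $\sqrt T$, or of order $\log T$ if expected demand at an incumbent price is known. They give conditions under which variants of greedy least squares attain these rates, up to a logarithm in the first case. They also observe that the first rate scales with the standard deviation of the shocks and the second with the variance. They state, finally, that their lower bounds extend to a family of shock laws that includes the exponential distribution.

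It is natural to conclude that the shock law affects only a constant. We show that it affects the rate. With exponential shocks, in particular, the $\sqrt T$ lower bound is false, and a seller with no incumbent price can achieve regret of order $\log T$. The reason is that the edge of a distribution can be located far more precisely than its mean. Edges belong in the model, because demand cannot be negative and additive shocks must therefore be bounded below.

**Focus on the resolution of the shocks.** Suppose that $t$ observations can detect a shift in demand of size $\omega_t$ and no smaller. A seller who perturbs the price by $h$ loses about $h^2$ per period. She learns the slope to within $\omega_t/h$, and the remaining error costs about $\omega_t^2/h^2$ per period. The total is smallest when $h^2=\omega_t$, which suggests that

$$\text{optimal regret}\ \asymp\ \omega_1+\omega_2+\dots+\omega_T .$$

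For Gaussian shocks $\omega_t\asymp t^{-1/2}$, and for uniform shocks $\omega_t\asymp t^{-1}$. Two obstacles stand between this calculation and a theorem. The lower bound must cover adaptive experiments whose information is reused at all later times, in models that have no Fisher information. The upper bound is of limited use unless the seller can attain it without being told the shock law.

**Related literature.** Square-root rates for parametric pricing are also established by Broder and Rusmevichientong (2012) and den Boer and Zwart (2014). Besbes and Zeevi (2015) and Hong, Li and Luo (2020) obtain them for smooth nonparametric demand, the former up to logarithms. Faster rates are known when there is additional information about the demand *curve*. Examples are an incumbent price, well-separated curves, offline data (Bu, Simchi-Levi and Xu 2022), identical valuations (Kleinberg and Leighton 2003), and a known valuation distribution around an unknown index (Xu and Wang 2021). Our faster rates need no such information.

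The statistical background is classical. Hellinger moduli govern rates of estimation in the work of Le Cam (1973), Birgé (1983) and Donoho and Liu (1991). Ibragimov and Has'minskii (1981) treat densities with jumps and singularities, and Smith (1994) treats regression with such errors. Lin, Martin and Yang (2019) use Hellinger information to design nonregular experiments, where the objective is estimation rather than regret. Our policy for a known law uses Birgé's (2006) method of estimation by pairwise tests.

Adaptation to an unknown law in regular location problems goes back to Beran (1974), Stone (1975) and Sacks (1975), the last of whom uses order statistics with estimated weights. Kao, Xu and Zhang (2024) and Compton and Valiant (2025) study adaptation to nonregular rates in the symmetric one-sample problem. The latter attain the Hellinger modulus up to logarithms for mixtures of symmetric log-concave densities, and show that this is impossible for general symmetric unimodal ones. A price experiment is a two-sample problem, which lets us dispense with symmetry and with the logarithms.

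**Main contributions and organization of the paper.** First, we prove the lower bound $S_F(T)=\sum_{t\le T}\omega_t$ for every shock law, with a constant that does not depend on the law (Theorem 1).

Second, for one product and a known law, we match this bound under a power-law condition, and we match it up to $\log T$ under a Hölder condition and finite variance (Theorem 2). For arbitrary laws, we show that the $\sqrt T$ barrier exists if and only if the Fisher information is finite (Corollary 1).

Third, we construct a policy that learns from the data both how to estimate and how much to experiment. Without knowing the law, it attains $S_F(T)+\sigma^2\log T$ over the finite-variance laws of the Csörgő–Révész class (Theorem 3). Neither the extra term nor a restriction on the law can be dropped (Proposition 1).

Fourth, for a known law satisfying the power-law condition, we show that a suboptimal incumbent price replaces each $\omega_t$ by $\omega_t^2$ (Theorem 4).

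Section 2 formulates the problem, and Section 3 treats one product. Section 4 extends the lower bound to several products, and the adaptive upper bound to several products and smooth nonlinear demand with strongly concave revenue. Section 5 concludes. Proofs are in the appendices.

## 2 Problem Formulation

**Basic model elements.** In period $t$ the seller chooses $p_t\in[\ell,u]$, where $0\le\ell<u$, and observes

$$D_t=\alpha+\beta p_t+\epsilon_t. \tag{2.1}$$

The shocks are i.i.d. with mean zero and law $F$. We write $\sigma^2\le\infty$ for their variance. The unknown parameter $\theta=(\alpha,\beta)$ lies in a known compact rectangle $\Theta\subset\mathbb R\times(-\infty,0)$ with nonempty interior. The optimal price $\varphi(\theta)=-\alpha/(2\beta)$ lies in $(\ell,u)$ for all $\theta\in\Theta$. We fix $\bar h\in(0,1]$ such that $\varphi(\Theta)\subset[\ell+\bar h,u-\bar h]$.

**Policies and performance metric.** A policy $\pi$ chooses each price as a possibly randomized function of past prices and demands. Its regret, its worst-case regret, and the optimal regret are

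$$\Delta^\pi_{\theta,F}(T)=|\beta|\sum_{t=1}^T\mathbb E\big(p_t-\varphi(\theta)\big)^2,\qquad \Delta^\pi_F(T)=\sup_{\theta\in\Theta}\Delta^\pi_{\theta,F}(T),\qquad \Delta^*_F(T)=\inf_\pi\Delta^\pi_F(T).$$

Policies in the infimum may depend on $F$ and $T$. Constants $c$ and $C$ are positive and may change from line to line. They depend only on $\Theta,\ell,u,\bar h$ unless we say otherwise. A subscript $F$ indicates dependence on the shock law.

**The Hellinger modulus.** The squared Hellinger distance between laws $P$ and $Q$ is $1-\int\sqrt{dP\,dQ}$. Let $H(y)$ be the Hellinger distance between the laws of $\epsilon_1$ and $\epsilon_1+y$. The function $H$ is even, subadditive, at most one, and positive for $y\ne0$. For real $t>0$ define

$$\omega_t=\sup\{w\in[0,1]:H^2(y)\le1/t\text{ for all }|y|\le w\},\qquad S_F(T)=\sum_{t=1}^T\omega_t. \tag{2.2}$$

The modulus $\omega_t$ is nonincreasing and $\omega_1=1$, so $S_F(T)\ge1$. If $\omega_t>0$, splitting a shift $y$ into $\lfloor|y|/\omega_t\rfloor+1$ equal parts gives

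$$H^2(y)\le\frac2t\Big(1+\frac{y^2}{\omega_t^2}\Big). \tag{2.3}$$

Grouping consecutive terms gives

$$\sum_{t\le T}\omega_{t/K}\le4K\,S_F(T)\quad(K\ge1),\qquad S_F(T)\le K+K\sum_{t\le T}\omega_{Kt}\quad(K=1,2,\dots). \tag{2.4}$$

The Fisher information is $I(F)=\int f'^2/f$ if $F$ has a locally absolutely continuous density $f$, and $I(F)=\infty$ otherwise.

**Conditions on the shocks.** The lower bound needs no condition. Each upper bound uses one of the following.

- **Condition H (Hölder).** For some $A,\gamma>0$, $H^2(y)\le A|y|^\gamma$ for all $y$.
- **Condition P (power law).** For some $A\ge1$ and $\gamma,y_0>0$, $H^2(y)\le A(y/z)^\gamma H^2(z)$ whenever $0<y\le z\le y_0$.
- **Condition CR($\kappa$).** $F$ has a density $f$ that is positive and locally absolutely continuous on an open interval carrying all the mass, and $F(1-F)|f'|\le\kappa f^2$ almost everywhere on that interval.

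Condition H holds for every density of bounded variation. Condition P implies H, and it holds whenever $H^2(y)$ is comparable near zero to a positive power of $|y|$ times a power of $\log(1/|y|)$.

The third condition is due to Csörgő and Révész (1978). With a suitable $\kappa$ it holds for the gamma, beta, Weibull, log-normal, Pareto and Student families. Every log-concave law satisfies CR(1), because $f\circ F^{-1}$ is then concave and nonnegative on $(0,1)$.

## 3 Analysis of the Single-Product Setting

### 3.1 A Lower Bound on Regret

The van Trees inequality is unavailable when the Fisher information is infinite. We use the following substitute, a version of Le Cam's two-point bound for adaptive experiments. Related Hellinger chain rules appear in Jayram (2009).

**Lemma 1 (lower bound on pricing error)** *Consider two demand models with expectation operators $\mathbb E,\mathbb E'$ and optimal prices $\varphi,\varphi'$. Let $\eta(p)$ be the squared Hellinger distance between their demand distributions at price $p$. For every policy and every $s\ge1$,*

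$$\mathbb E(p_s-\varphi)^2+\mathbb E'(p_s-\varphi')^2\ \ge\ \frac{(\varphi-\varphi')^2}{4}\Big(\frac34-32\,\mathbb E\sum_{i<s}\eta(p_i)\Big).$$

We apply the lemma to demand lines obtained by pivoting around the optimal price, which is the direction used by Keskin and Zeevi. Such lines can be told apart only by pricing suboptimally, so $\eta$ is controlled by past regret.

Applying (2.3) at one scale to all past periods would charge the same early experiment against every later decision. For uniform shocks this gives only $\sqrt{\log T}$. The proof therefore selects a sparse sequence of times and evaluates each past experiment at a scale between its own date and the date of the decision.

**Theorem 1 (lower bound on regret)** *There is a constant $c>0$ such that $\Delta^\pi_F(T)\ge c\,S_F(T)$ for every mean-zero law $F$, every policy $\pi$ and every $T\ge1$.*

### 3.2 A Sufficient Condition for Low Regret

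Our single-product policies share one semi-myopic structure, which we call an *epoch policy*. Epoch $i=0,1,\dots$ has sample size $m_i=2^im_0$ and lasts between $m_i$ and $3m_i$ periods. It begins with an estimate $\vartheta_i\in\Theta$, where $\vartheta_0$ is arbitrary. All its prices lie within a possibly random distance $h_i\in(0,\bar h]$ of the greedy price $q_i=\varphi(\vartheta_i)$.

The epoch ends with estimates $\hat a$ and $\hat b$ of the demand level $a=\alpha+\beta q_i$ and the increment $b=\beta h_i$. The next estimate $\vartheta_{i+1}$ is the projection of $(\hat a-q_i\hat b/h_i,\ \hat b/h_i)$ onto $\Theta$.

**Lemma 2 (sufficient condition)** *Let $\zeta$ be a nonincreasing function. Suppose that for all $\theta\in\Theta$ and all epochs with $m_i\le2T$,*

$$\mathbb E\Big[h_i^2+\min\big\{1,\ (\hat a-a)^2+(\hat b-b)^2/h_i^2\big\}\Big]\le\zeta(m_i).$$

*Then $\Delta_F^\pi(T)\le C\big(m_0+\sum_{t\le T}\zeta(t)\big)$.*

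### 3.3 Optimal Pricing with a Known Shock Law

Assume Condition H and take $m_0=1$. In an epoch with sample size $m$, charge $q+hU_s$ for $s=1,\dots,m$, where the $U_s$ are independent and uniform on $[-1,1]$. Then $D_s=a+bU_s+\epsilon_s$. Continuous perturbations matter here, because a nearly periodic shock density can hide a shift of one particular size.

Fix $Y$ such that $|a|,|b|\le Y-1$ always holds, and let $\mathcal N=(\omega_m/2)\mathbb Z^2\cap[-Y,Y]^2$. Let $\rho(v,v')$ be the Hellinger distance between the laws of $(U_s,D_s)$ under coefficient vectors $v$ and $v'$. We use the following result of Le Cam and Birgé (see Birgé 2006, 2013).

> For any two laws at Hellinger distance $\rho$, there is a test based on $m$ i.i.d. observations with the following property. If the true law is within distance $\rho/4$ of one of the two, the test selects the other with probability at most $e^{-m\rho^2/4}$.

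Run this test for every pair of points in $\mathcal N$. Let $r(v)$ be the largest distance from $v$ to a point that defeats it, or zero if there is none. The *selection estimator* $\hat v=(\hat a,\hat b)$ minimizes $r$.

**Lemma 3 (errors of the selection estimator)**

*(i) Under Condition P, $\mathbb E[(\hat a-a)^2+(\hat b-b)^2]\le C\omega_m^2$ for all $m\ge m_F$, where $C$ depends only on $A$ and $\gamma$.*

*(ii) Under Condition H, let $L_m=16+4\log(m|\mathcal N|)$. With probability at least $1-1/m$, we have $\min\{1,|\hat b-b|\}\le\omega_{m/(13L_m)}$.*

Under Condition P we use $h^2=\bar h^2\omega_m$. Under Condition H alone we use $h^2=\bar h^2\omega_{m/(13L_m)}$ and replace $\hat a$ by the average demand in the epoch.

**Theorem 2 (upper bounds for a known law)** *These policies satisfy the following for all $T\ge1$.*

*(i) Under Condition P, $\Delta^\pi_F(T)\le C\,S_F(T)+C_F$, where $C$ depends on $F$ only through $A$ and $\gamma$. Hence $\Delta_F^*(T)\asymp S_F(T)$.*

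*(ii) Under Condition H and $\sigma^2<\infty$, $\Delta^\pi_F(T)\le C_F\,S_F(T)\log(2T)$.*

A seller can always add noise to her own observations, which yields a statement about arbitrary laws.

**Corollary 1 (scope of the square-root law)** *For every mean-zero law $F$, with the convention $1/\infty=0$,*

$$\frac{c}{\sqrt{I(F)}}\le\liminf_{T\to\infty}\frac{\Delta^*_F(T)}{\sqrt T}\le\limsup_{T\to\infty}\frac{\Delta^*_F(T)}{\sqrt T}\le\frac{C}{\sqrt{I(F)}}.$$

### 3.4 Optimal Pricing with an Unknown Shock Law

We now assume that the seller knows only a constant $\kappa$ for which CR($\kappa$) holds. A price change translates the whole demand distribution, so every quantile moves by the same amount $b$. A difference of corresponding order statistics is therefore unbiased for $b$, whatever the law. The policy learns which order statistics are precise and weights them accordingly.

**Quantile-based semi-myopic (QSM) policy.** Let $k_*=64\lceil\kappa+1\rceil$ and $m_0=4k_*$. Consider an epoch with sample size $m$ and greedy price $q$, and let $\mathcal K=\{k_*,2k_*,4k_*,\dots,m/4\}$.

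1. *Pilot.* Charge $q$ for $m$ periods and sort the demands as $P_{(1)}<\dots<P_{(m)}$. For $k\in\mathcal K$, give the ranks $k$ and $m+1-k$ the weights
$$\hat w_k=\frac{k}{(P_{(2k)}-P_{(k)})^2},\qquad \hat w_{m+1-k}=\frac{k}{(P_{(m+1-k)}-P_{(m+1-2k)})^2}.$$
Let $\hat W$ be the sum of all these weights. Set $\hat e=\hat W^{-1/2}$ and $h^2=\min\{\bar h^2,\hat e\}$.

2. *Experiment.* Charge $q$ for $m$ more periods and then $q+h$ for $m$ periods. Denote the two sorted samples by $X_{(j)}$ and $X'_{(j)}$.

3. *Estimation.* Let $\hat a$ be the mean of the $X_{(j)}$, and let $\hat b=\hat W^{-1}\sum_j\hat w_j(X'_{(j)}-X_{(j)})$.

The only computation beyond arithmetic is sorting. The statistic $\hat e$ serves both as a standard error for $\hat b$ and as the budget for experimentation.

**Lemma 4 (adaptive estimation of a shift)** *Assume CR($\kappa$) and $\sigma^2<\infty$. Let $V$ be the conditional expectation of $(\hat b-b)^2$ given the pilot and the earlier history. There is a number $e_m>0$, determined by $F$, $m$ and $\kappa$, such that*

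$$\mathbb E\,\hat e\le Ce_m,\qquad \mathbb EV\le Ce_m^2,\qquad \mathbb E[V/\hat e]\le Ce_m,\qquad \min\{1,e_m\}\le\omega_{m/C}.$$

*The constant $C\ge1$ depends only on $\kappa$.*

**Theorem 3 (upper bound for an unknown law)** *For every mean-zero law $F$ satisfying CR($\kappa$) with $\sigma^2<\infty$, and for every $T\ge1$, the QSM policy has*

$$\Delta^\pi_F(T)\le C\sum_{t=1}^T\Big(\omega_t+\frac{\sigma^2}{t}\Big).$$

*The constant $C$ depends on $\kappa$ but not on $F$.*

**Corollary 2 (simultaneous optimality)** *The QSM policy with $\kappa=1$ satisfies $\Delta_F^\pi(T)\le C(1+\sigma^2)\,\Delta_F^*(T)$ for every mean-zero log-concave law $F$ and every $T\ge1$.*

The term $\sigma^2/t$ arises because the optimal price depends on *mean* demand, which an edge does not reveal unless the law is known. The next result shows that this term, and some restriction on the law, are both needed.

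**Proposition 1 (limits of adaptation)** *Let $\pi$ be a policy that does not depend on $F$, and let $T\ge2$.*

*(i) There is a centered gamma law with shape $1/2$ and scale in $[1,2]$ for which $\Delta^\pi_F(T)\ge c\log T$. For each such law, $\Delta^*_F$ is bounded.*

*(ii) There is a symmetric law with piecewise constant density, $\sigma^2\le3$ and $S_F(T)\le3$ for which $\Delta^\pi_F(T)\ge c\sqrt T$.*

### 3.5 The Incumbent-Price Problem

Suppose the seller knows that expected demand at a price $\hat p$ equals $\hat D>0$. The only unknown is then $\beta\in[b_{\min},b_{\max}]$, where $b_{\min}<b_{\max}<0$. We assume that for each such $\beta$ the optimal price $\hat p/2-\hat D/(2\beta)$ lies in $(\ell,u)$ and differs from $\hat p$. Worst-case regret is taken over $\beta$, and constants may depend on these data.

**Theorem 4 (regret with an incumbent price)** *For every mean-zero law $F$, every policy has worst-case regret at least $c\sum_{t\le T}\omega_t^2$. If $F$ is known and satisfies Condition P, then greedy pricing based on the selection estimator has regret at most $C_F\sum_{t\le T}\omega_t^2$.*

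### 3.6 Qualitative Insights

**A range of rates.** The table lists the optimal order of regret for known centered laws. The Hellinger distances are verified in Appendix A.6.

| Shock law | $H^2(y)$ as $y\downarrow0$ | No incumbent price | Incumbent price |
|---|---|---|---|
| Finite Fisher information | $y^2$ | $\sqrt T$ | $\log T$ |
| Gamma, shape $2$ | $y^2\log(1/y)$ | $\sqrt{T/\log T}$ | $\log\log T$ |
| Gamma, shape $\nu\in(1,2)$ | $y^\nu$ | $T^{1-1/\nu}$ | $1$ |
| Exponential or uniform | $y$ | $\log T$ | $1$ |
| Gamma, shape $\nu<1$ | $y^\nu$ | $1$ | $1$ |

The Gaussian, Laplace and logistic laws and the laws in the three middle rows are log-concave. Without an incumbent price, one QSM policy therefore attains all of their rates. The fourth row shows that the extension to exponential shocks stated by Keskin and Zeevi (2014, Section 3.1) does not hold. Their argument needs a regular density, and this one jumps. Their Gaussian theorems are unaffected by our results.

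**Information envelopes.** The sufficient conditions of Keskin and Zeevi require $\sum_{t\le T}(p_t-\bar p_T)^2\ge\kappa_0\sqrt T$, where $\bar p_T$ is the average price. This sum is at most $\sum_{t\le T}(p_t-\varphi(\theta))^2$, so every policy meeting the requirement has regret at least of order $\sqrt T$. By Corollary 1, all such policies are suboptimal by an unbounded factor whenever $I(F)=\infty$. The optimal policies of Theorem 2(i) instead let the cumulative squared perturbation grow like $S_F(T)$.

**Sensitivity to noise.** Multiplying the shocks by a constant multiplies $\omega_t$ by that constant, as long as the cap in (2.2) does not bind. Theorems 1, 2 and 4 thus explain why regret scales with the standard deviation in one problem and with the variance in the other.

The gains also persist when an edge is only approximate. If a centered uniform shock of unit width is blurred by independent $\mathcal N(0,\tau^2)$ noise with $0<\tau\le1$, the optimal regret is of order $\log T+\sqrt{\tau T}$, uniformly in $\tau$ and $T\ge2$. The QSM policy attains this order without knowing $\tau$.

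## 4 Extension to Multiple Products and Nonlinear Demand

Now let $p_t\in[\ell,u]^n$ and $D_t=d(p_t)+\epsilon_t$, where all coordinates of all shocks are i.i.d. with mean-zero law $F$. Expected revenue is $R(p)=p\cdot d(p)$, and regret is $T\max R-\mathbb E\sum_{t\le T}R(p_t)$. Constants in this section may depend on $n$.

### 4.1 Generalization of the Lower Bound

Let $d(p)=\alpha+Bp$, with $(\alpha,B)$ in a compact rectangle $\Theta\subset\mathbb R^{n+n^2}$ that has nonempty interior. Assume that throughout $\Theta$ the matrix $B+B^{\mathsf T}$ is negative definite and the optimal price lies in $(\ell,u)^n$.

**Theorem 5 (lower bound on regret)** *There is a constant $c>0$ such that, for every $F$ and $T$, every policy has worst-case regret at least $c\,S_F(T)$ over $\Theta$.*

### 4.2 Generalization of the QSM Policy

Fix known constants $M\ge0$, $0<\mu\le L$ and $\bar h\in(0,1]$, and put $\mathcal Q=[\ell+\bar h,u-\bar h]^n$. Let $\mathcal D$ consist of the twice continuously differentiable demand functions with three properties: their second partial derivatives are bounded by $M$, their revenue satisfies $-L\mathbf I\preceq\nabla^2R\preceq-\mu\mathbf I$, and their optimal price lies in $\mathcal Q$. With suitable constants, $\mathcal D$ contains the linear family above.

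An epoch with sample size $m=2^im_0$ now consists of $\lceil(L/\mu)\log4\rceil$ rounds. A round starts from a base price $q\in\mathcal Q$. It runs the pilot at $q$, using the demands for product 1 to set the weights and $h$. It then charges each of $q,\ q+h\mathbf e_1,\dots,q+h\mathbf e_n$ for $m$ periods.

As in Section 3.4, these data give estimates $\hat a_j$ of $d_j(q)$ and $\hat b_{lj}$ of $d_l(q+h\mathbf e_j)-d_l(q)$. The next base price is the projection of $q+\hat g/L$ onto $\mathcal Q$, where

$$\hat g_j=\hat a_j+h^{-1}\sum_{l=1}^nq_l\,\hat b_{lj}.$$

**Theorem 6 (upper bound for an unknown law and curve)** *For every $d\in\mathcal D$, every mean-zero $F$ satisfying CR($\kappa$) with $\sigma^2<\infty$, and every $T\ge1$, this policy has regret at most $C\sum_{t\le T}(\omega_t+\sigma^2/t)$. The constant depends only on $n,\ell,u,\bar h,M,\mu,L$ and $\kappa$.*

Suppose that $\mathcal D$ contains a linear family as in Section 4.1. For log-concave shocks of bounded variance, the optimal regret is then of order $S_F(T)$ in both problems. It is the same for a seller who knows the shock law and that demand is linear, and for one who knows neither.

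## 5 Concluding Remarks

**On the additive shock assumption.** The faster rates rely on a price change translating the demand distribution without changing its shape. Binary or Poisson demand and price-dependent shock laws fall outside this model, and we make no claim about them.

**On what remains open.** Under Condition H alone, our bounds differ by a factor $\log T$. For laws that violate H, including laws with atoms, we have only Theorem 1 and Corollary 1. We have not optimized the constants or their dependence on the number of products.

**Discussion of main contributions.** Under Condition P, the optimal regret is the cumulative resolution $\sum_t\omega_t$ with which a shift in demand can be detected, and an incumbent price squares each term. The rates $\sqrt T$ and $\log T$ are the special case of finite Fisher information. For log-concave shocks of bounded variance, the seller can attain the first of these sums without knowing the law, because sales at a fixed price already reveal how large an experiment needs to be.

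## Appendix A: Proofs of the Results in Section 3

### A.1 A Lower Bound on Regret

**Proof of Lemma 1.** Let $\tau$ be the first $i<s$ with $\eta(p_1)+\dots+\eta(p_i)>1/32$, and let $\tau=s$ if there is none. Consider the stopped history $(p_1,D_1,\dots,D_{\tau-1},p_\tau)$.

The policy is the same in both models. The affinity $\int\sqrt{dP\,dP'}$ between the two laws of the stopped history therefore equals the expectation of $\prod_{i<\tau}(1-\eta(p_i))$ under a third law, in which each demand is drawn from the normalized geometric mean of its two conditional distributions. The product is always at least $1-1/32$. Hence the total variation distance between the two laws is at most $\sqrt{2/32}=1/4$.

Put $\delta=|\varphi-\varphi'|$. The event $\{\tau=s,\ |p_s-\varphi|<\delta/2\}$ is determined by the stopped history, and it implies $|p_s-\varphi'|\ge\delta/2$. Thus

$$\mathbb P(|p_s-\varphi|\ge\delta/2)+\mathbb P'(|p_s-\varphi'|\ge\delta/2)\ge\tfrac34-\mathbb P(\tau<s).$$

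Markov's inequality gives $\mathbb P(\tau<s)\le32\,\mathbb E\sum_{i<s}\eta(p_i)$, and the lemma follows. ∎

**Proof of Theorem 1.** The proof has four steps.

*Step 1: Construct a curve of demand models.* The line $p\mapsto\lambda(2/z-p/z^2)$ has optimal price $z$, and its derivative in $z$ is $2\lambda(p-z)/z^3$. Choose $\lambda$ and $z_0$ so that the line with $z=z_0$ is interior to $\Theta$, and let $z$ vary over a short interval starting at $z_0$. After rescaling the parameter, we obtain lines $d_x$ in $\Theta$, $x\in[0,1]$, with optimal prices $\varphi_x$, such that

$$|\varphi_x-\varphi_y|\ge c_1|x-y|, \tag{A.1}$$

$$|d_x(p)-d_y(p)|\le C_1|x-y|\big(|p-\varphi_x|+|x-y|\big). \tag{A.2}$$

Let $\mathcal E_s=\int_0^1\mathbb E_x(p_s-\varphi_x)^2dx$. Then $\Delta^\pi_F(T)\ge c\sum_{s\le T}\mathcal E_s$.

Fix $\delta\in(0,1/2]$. Apply Lemma 1 to the models $x$ and $x+\delta$, denote their distance function by $\eta_x$, and integrate over $x\in[0,1-\delta]$. This gives

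$$\mathcal E_s\ge\frac{c_1^2\delta^2}{8}\Big(\frac38-32\sum_{i<s}\bar\eta_i\Big),\qquad \bar\eta_i=\int_0^{1-\delta}\mathbb E_x\,\eta_x(p_i)\,dx. \tag{A.3}$$

Taking $s=1$ and $\delta=1/2$ shows that $\mathcal E_1\ge c$.

Let $c_2=\min\{1/4,1/(2C_1)\}$. For any $N$ with $\delta^2\le c_2\omega_N$, inequalities (2.3) and (A.2) yield

$$\bar\eta_i\le\frac2N\Big(1+\frac{2C_1^2\delta^2(\mathcal E_i+\delta^2)}{\omega_N^2}\Big)\le\frac4N+\frac{4C_1^2\delta^2\,\mathcal E_i}{N\omega_N^2}. \tag{A.4}$$

*Step 2: Select a sparse sequence of times.* Let $K=4096$, $J=\lfloor\log_2T\rfloor$ and $y_j=2^j\omega_{K2^j}$ for $0\le j\le J$. Call $j$ a *record* if $y_j>0$ and $2^{-j/4}y_j\ge2^{-l/4}y_l$ for all $l\in[j,J]$.

If $y_j>0$, any maximizer $j'$ of $2^{-l/4}y_l$ over $l\in[j,J]$ is a record, and $y_j\le2^{-(j'-j)/4}y_{j'}$. Since $\sum_{l\ge0}2^{-l/4}<7$, it follows from (2.4) that

$$S_F(T)\le K+K\sum_{j\le J}y_j\le K+7K\sum_{j\text{ a record}}y_j. \tag{A.5}$$

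List the records as $j_1<j_2<\cdots$. Put $t_0=0$ and

$$t_r=2^{j_r},\qquad w_r=\omega_{Kt_r},\qquad v_r=t_rw_r^2,\qquad G_r=\sum_{t_{r-1}<s\le t_r}\mathcal E_s.$$

Because $v_r=2^{-j_r}y_{j_r}^2$, the record property implies that for $r\le q$,

$$t_r\le2^{-(q-r)}t_q,\qquad v_q\le2^{-(q-r)/2}v_r. \tag{A.6}$$

*Step 3: Bound the information available by time $t_q$.* Fix $q$ and take $\delta^2=c_2w_q$. For a period $i\in(t_{r-1},t_r]$ with $r\le q$, apply (A.4) with $N=Kt_m$, where $m=m(r)=\lceil(r+q)/2\rceil$. This is allowed because $w_m\ge w_q$. Summing gives

$$\sum_{i\le t_q}\bar\eta_i\le\frac4K\sum_{r\le q}\frac{t_r}{t_{m(r)}}+\frac{C}{t_qw_q}\sum_{r\le q}\frac{v_q}{v_{m(r)}}\,G_r.$$

By (A.6), $t_r/t_{m(r)}\le2^{-(q-r)/2}$ and $v_q/v_{m(r)}\le2^{1/4}2^{-(q-r)/4}$. The first term on the right is therefore at most $16/K=1/256$. Substituting in (A.3), we find that for all $s\le t_q$,

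$$\mathcal E_s\ge\frac{c_1^2c_2w_q}{8}\Big(\frac14-\frac{C}{t_qw_q}\sum_{r\le q}2^{-(q-r)/4}G_r\Big).$$

*Step 4: Sum over records.* The block $(t_{q-1},t_q]$ contains at least $t_q/2$ periods. If the bracket above is at least $1/8$, then $G_q\ge c\,t_qw_q$. Otherwise the weighted sum inside the bracket is at least $c\,t_qw_q$. In both cases,

$$t_qw_q\le C\sum_{r\le q}2^{-(q-r)/4}G_r.$$

Summing over $q$ gives $\sum_qt_qw_q\le7C\sum_{s\le T}\mathcal E_s$. Together with (A.5) and $\mathcal E_1\ge c$, this proves the theorem. ∎

### A.2 A Sufficient Condition for Low Regret

**Proof of Lemma 2.** Projection onto $\Theta$ is nonexpansive, and $\varphi$ is bounded and Lipschitz on $\Theta$. Hence $\mathbb E(q_{i+1}-\varphi(\theta))^2\le C\zeta(m_i)$.

Epoch $0$ costs at most $Cm_0$. An epoch $i\ge1$ that starts by period $T$ has $m_{i-1}\le T$, and it costs at most

$$Cm_i\big(\zeta(m_{i-1})+\zeta(m_i)\big)\le Cm_{i-1}\zeta(m_{i-1}).$$

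Finally, $m\zeta(m)\le2\sum_{m/2<t\le m}\zeta(t)$, and these ranges are disjoint for different epochs. ∎

### A.3 Optimal Pricing with a Known Shock Law

**Proof of Lemma 3.** If two coefficient vectors differ by $(a',b')$, their squared distance is $\rho^2=\mathbb EH^2(a'+b'U)$, with $U$ uniform on $[-1,1]$. Let $v$ be the true vector and $v_0$ its nearest grid point. The $\ell_1$ distance between them is at most $\omega_m/2$, so $\rho(v,v_0)\le m^{-1/2}$.

If $\hat v\ne v_0$, one of the two defeats the other. Thus $\rho(\hat v,v_0)\le\max\{r(\hat v),r(v_0)\}=r(v_0)$. The property of the tests and a union bound give, for $x\ge4m^{-1/2}$,

$$\mathbb P\big(\rho(\hat v,v_0)\ge x\big)\le\sum_{v'\in\mathcal N:\ \rho(v',v_0)\ge x}e^{-m\rho^2(v',v_0)/4}. \tag{A.7}$$

Under Condition H, the function $H$ is continuous by subadditivity. Moreover $\omega_m\ge c_Fm^{-1/\gamma}$, so $|\mathcal N|\le C_Fm^{2/\gamma}$.

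*Part (i).* Because $H$ is continuous and positive away from zero, $\omega_m\to0$. For large $m$ we therefore have $\omega_m\le y_0$ and $H^2(\omega_m)=1/m$.

Let $N=|a'|+|b'|$. With probability at least $1/4$ we have $N/2\le|a'+b'U|\le N$. Condition P then gives

$$m\rho^2\ge\frac1{4A}\Big(\frac N{2\omega_m}\Big)^\gamma\qquad\text{if }2\omega_m\le N\le y_0. \tag{A.8}$$

If $y_0<N\le4Y$, continuity and positivity of $H$ give $\rho^2\ge c_F$. Summing over the grid, we obtain for $m\ge m_F$

$$\sum_{v'\in\mathcal N}e^{-m\rho^2(v',v_0)/8}\le C+|\mathcal N|e^{-c_Fm/8}\le C+1,$$

where $C$ depends only on $A$ and $\gamma$. By (A.7), the variable $\xi=\sqrt m\,\rho(\hat v,v_0)$ satisfies $\mathbb P(\xi\ge z)\le(C+1)e^{-z^2/8}$ for $z\ge4$.

On the event $\{\xi^2<c_Fm\}$, inequality (A.8) gives

$$\|\hat v-v_0\|_1\le2\omega_m\max\{1,(4A\xi^2)^{1/\gamma}\}.$$

The complementary event has exponentially small probability, and $\|\hat v-v_0\|_1\le4Y$ always. For large $m$ it therefore contributes at most $\omega_m^2$ to the second moment. This proves (i).

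*Part (ii).* Suppose $b'\ne0$ and $0\le y\le|b'|$. Integrate $H^2(y)\le2H^2(z)+2H^2(z+y)$ over $z\in[a'-|b'|,a']$. Both $z$ and $z+y$ stay in $[a'-|b'|,a'+|b'|]$, so

$$H^2(y)\le8\rho^2\qquad\text{for all }|y|\le|b'|. \tag{A.9}$$

Take $x^2=L_m/m$ in (A.7). With probability at least $1-1/m$ we have $\rho(\hat v,v)\le x+m^{-1/2}\le5x/4$. On this event, (A.9) gives $H^2(y)\le13L_m/m$ for all $|y|\le|\hat b-b|$. The claim follows from (2.2). ∎

**Proof of Theorem 2.** For (i), Lemma 3(i) verifies the hypothesis of Lemma 2 with $\zeta(t)=C\omega_t+2\cdot\mathbf 1\{t<m_F\}$. The last assertion follows from Theorem 1 and $S_F(T)\ge1$.

For (ii), the average demand has mean squared error $(\sigma^2+b^2/3)/m$. Since $h\le1$,

$$\min\{1,(\hat b-b)^2/h^2\}\le\min\{1,|\hat b-b|\}^2/h^2.$$

Also $13L_m\le C_F\log(2T)$ for $m\le2T$. By Lemma 3(ii), we may therefore apply Lemma 2 with

$$\zeta(t)=C_F\big(\omega_{t/(C_F\log2T)}+1/t\big).$$

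Inequality (2.4) completes the proof. ∎

**Proof of Corollary 1.** Suppose $I(F)<\infty$. Then $\sqrt f$ has a weak derivative with squared $L^2$ norm $I(F)/4$, so $H^2(y)/y^2\to I(F)/8$ as $y\to0$. Hence Condition P holds with $A=\gamma=2$, and $S_F(T)\sim2\sqrt{8T/I(F)}$. Theorems 1 and 2(i) give the claim.

Suppose $I(F)=\infty$. The seller can add independent $\mathcal N(0,\tau^2)$ noise to each observation. The resulting law $F_\tau$ has $I(F_\tau)\le\tau^{-2}$, so the first case gives $\limsup_T\Delta^*_F(T)/\sqrt T\le C\,I(F_\tau)^{-1/2}$. Fisher information is lower semicontinuous under weak convergence (Huber 1981, Section 4.4). Thus $I(F_\tau)\to\infty$ as $\tau\to0$. ∎

### A.4 Optimal Pricing with an Unknown Shock Law

**Proof of Lemma 4.** Constants in this proof depend only on $\kappa$.

Let $\Lambda(z)=1/(1+e^{-z})$ and $G=F^{-1}\circ\Lambda$. A shock can be written as $G(Z)$, where $Z$ has distribution function $\Lambda$. Put $g=G'=\Lambda(1-\Lambda)/(f\circ G)$. Condition CR($\kappa$) gives

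$$|(\log f\circ G)'|\le\kappa,\qquad |(\log g)'|\le\lambda:=\lceil\kappa+1\rceil. \tag{A.10}$$

Let $z_j=\log\big(j/(m+1-j)\big)$. For $k\in\mathcal K$ define

$$w_k=\frac{k}{g(z_k)^2},\qquad w_{m+1-k}=\frac{k}{g(-z_k)^2}.$$

Let $W$ be the sum of these numbers, and set $e_m=W^{-1/2}$. Steps 1 and 2 treat the lower ranks. The upper ranks follow by applying the same arguments to $-\epsilon$.

*Step 1: Bound the variance of each order statistic.* Let $\Gamma_j$ denote a gamma variable with shape $j$ and scale one. The product formulas for its moments give

$$\mathbb E(\Gamma_j/j)^s\le e^{2s^2/j}\qquad\text{for integers }|s|\le j/2. \tag{A.11}$$

For $j\le m/2$, the order statistic $Z_{(j)}$ of $m$ copies of $Z$ is distributed as $\log(\Gamma_j/\Gamma'_{m+1-j})$, with independent gamma variables. Hence $\delta_j=Z_{(j)}-z_j$ satisfies $\mathbb Ee^{s|\delta_j|}\le2e^{4s^2/j}$ for integers $0\le s\le j/2$. When $j\ge k_*=64\lambda$, the choices $s=\lfloor\sqrt j\rfloor$ and $s=32\lambda$ yield

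$$\mathbb E\delta_j^4\le C/j^2,\qquad \mathbb Ee^{32\lambda|\delta_j|}\le C. \tag{A.12}$$

By (A.10), $|G(Z_{(k)})-G(z_k)|\le g(z_k)|\delta_k|e^{\lambda|\delta_k|}$. The Cauchy–Schwarz inequality and (A.12) now give

$$\operatorname{Var}(\epsilon_{(k)})\le C/w_k. \tag{A.13}$$

*Step 2: Compare the estimated weights with the true ones.* For the pilot sample, put $\xi_k=\hat w_k/w_k$. Then

$$\xi_k^{-1/2}=\frac1{g(z_k)}\int_{Z_{(k)}}^{Z_{(2k)}}g(z)\,dz.$$

Since $k\le m/4$, we have $0\le z_{2k}-z_k\le\log3$. Let $\Xi=|\delta_k|+|\delta_{2k}|+\log3$. The interval of integration has length at most $\Xi$ and lies within distance $\Xi$ of $z_k$. Therefore

$$(Z_{(2k)}-Z_{(k)})\,e^{-\lambda\Xi}\le\xi_k^{-1/2}\le e^{(\lambda+1)\Xi}.$$

Let $U_{(j)}=\Lambda(Z_{(j)})$, which are uniform order statistics. Then $Z_{(2k)}-Z_{(k)}\ge\log(U_{(2k)}/U_{(k)})$. By Rényi's representation, the right side is distributed as $\sum_{i=k}^{2k-1}E_i/i$ with independent standard exponentials $E_i$. It is therefore stochastically at least $\Gamma_k/(2k)$.

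Now (A.11) gives $\mathbb E(Z_{(2k)}-Z_{(k)})^{-16}\le C$, and (A.12) gives $\mathbb Ee^{16\lambda\Xi}\le C$. Using the Cauchy–Schwarz inequality and $8(\lambda+1)\le16\lambda$, we conclude that

$$\mathbb E\xi_k^4+\mathbb E\xi_k^{-4}\le C. \tag{A.14}$$

*Step 3: Combine the order statistics.* Székely and Móri (1985) prove that, for an i.i.d. sample of size $m$ with finite variance and for $k<l$,

$$\operatorname{corr}(\epsilon_{(k)},\epsilon_{(l)})\le\sqrt{\frac{k(m+1-l)}{l(m+1-k)}}\le\sqrt{k/l}.$$

The ranks in $\mathcal K$ double, and $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$. For nonnegative coefficients $c_k$ we thus have

$$\operatorname{Var}\Big(\sum_{k\in\mathcal K}c_k\epsilon_{(k)}\Big)\le6\sum_{k\in\mathcal K}c_k^2\operatorname{Var}(\epsilon_{(k)}).$$

The same holds for the upper ranks. Given the pilot, $\hat b-b$ is the difference of two independent copies of $\sum_j(\hat w_j/\hat W)\epsilon_{(j)}$, so it has mean zero.

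Write $\pi_j=w_j/W$ and $\bar\xi=\sum_j\pi_j\xi_j$. Treating lower and upper ranks separately and using (A.13), we obtain

$$V\le Ce_m^2\,\bar\xi^{-2}\sum_j\pi_j\xi_j^2,\qquad \hat e=e_m\bar\xi^{-1/2}.$$

By Jensen's inequality and (A.14), $\mathbb E(\sum_j\pi_j\xi_j^2)^2\le C$ and $\mathbb E\bar\xi^{-s}\le C$ for $0<s\le4$. The first three assertions of the lemma follow from the Cauchy–Schwarz inequality.

*Step 4: Compare $e_m$ with the Hellinger modulus.* Let $\chi_0(z)$ equal one for $|z|\le\log m-1$, equal zero for $|z|\ge\log m$, and be linear in between. Let $\psi=\sqrt f\cdot(\chi_0\circ G^{-1})$, extended by zero. This function is Lipschitz with compact support, and

$$\|\sqrt f-\psi\|_2^2\le\mathbb P(|Z|\ge\log m-1)\le6/m.$$

Since $\|\psi(\cdot-y)-\psi\|_2\le|y|\,\|\psi'\|_2$, the triangle inequality gives

$$H^2(y)\le24/m+y^2\|\psi'\|_2^2. \tag{A.15}$$

Changing variables by $G$ and using (A.10),

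$$\|\psi'\|_2^2\le(1+\kappa/2)^2\int_{-\log m}^{\log m}\frac{\Lambda'(z)}{g(z)^2}\,dz.$$

Every point of the range of integration lies within $\log(4k_*)$ of some $\pm z_k$ with $k\in\mathcal K$. The logarithm of the integrand is $(1+2\lambda)$-Lipschitz, and $\Lambda'(\pm z_k)\le k/m$. Hence $\|\psi'\|_2^2\le CW/m$. By (A.15), $H^2(y)\le C/m$ for all $|y|\le e_m$, which gives $\min\{1,e_m\}\le\omega_{m/C}$. ∎

**Proof of Theorem 3.** Lemma 4 and $h^{-2}\le\hat e^{-1}+\bar h^{-2}$ give

$$\mathbb Eh^2\le C\min\{1,e_m\},\qquad \mathbb E\big[(\hat b-b)^2/h^2\big]\le C(e_m+e_m^2). \tag{A.16}$$

Moreover $\mathbb E(\hat a-a)^2=\sigma^2/m$ and $\min\{1,e_m+e_m^2\}\le2\omega_{m/C}$. Apply Lemma 2 with $\zeta(t)=C(\omega_{t/C}+\sigma^2/t)$, and use (2.4) and $S_F(T)\ge1$. ∎

**Proof of Corollary 2.** A log-concave density satisfies $\sup f\le1/\sigma$ (Lovász and Vempala 2007, Lemma 5.5). It is unimodal, so the total variation distance to its shift by $y$ is at most $|y|\sup f$. Hence $H^2(y)\le|y|/\sigma$ and $\omega_t\ge\min\{1,\sigma/t\}$. It follows that $\sigma^2/t\le(1+\sigma^2)\omega_t$. Now combine Theorems 1 and 3. ∎

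**Proof of Proposition 1.** For (i), take an interior point $(\alpha_0,\beta_0)$ of $\Theta$ and a small $\varepsilon\in(0,1]$. In model $x\in[0,1]$, let $\theta=(\alpha_0+\varepsilon x/2,\beta_0)$ and let the shock be $(1+\varepsilon x)(\Gamma_{1/2}-1/2)$. Then

$$D_t=\alpha_0-\tfrac12+\beta_0p_t+(1+\varepsilon x)\Gamma_{1/2},$$

and (A.1) holds. Gamma laws with shape $1/2$ and scales $s,s'$ have affinity $(2\sqrt{ss'}/(s+s'))^{1/2}$. Thus $\eta_x\le\delta^2$ at every price.

Inequality (A.3) used only (A.1). Applying it in period $t$ with $\delta^2=1/(256t)$ gives $\mathcal E_t\ge c/t$, and summing gives the lower bound. Boundedness of $\Delta_F^*$ follows from Theorem 2(i) and Appendix A.6.

For (ii), draw independent standard normals $Z_1,\dots,Z_N$. Let $F$ be the uniform law on $\{\pm Z_i\}$ convolved with the uniform law on $[-\varepsilon,\varepsilon]$. Let $F_0$ be the standard normal law convolved with the same uniform law. Convolution does not increase Hellinger distance, so $S_{F_0}(T)\ge c\sqrt T$. By Theorem 1, some $\theta$ has $\Delta^\pi_{\theta,F_0}(T)\ge c\sqrt T$.

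Among $T$ draws from $F$, no index $i$ repeats except with probability at most $T^2/N$. After averaging over the $Z_i$, the shocks can therefore be coupled with i.i.d. draws from $F_0$ outside an event of that probability. Regret is at most $CT$, so $\mathbb E\Delta^\pi_{\theta,F}(T)\ge c\sqrt T-CT^3/N$.

Take $N$ large and then $\varepsilon\le1/T$ small. With probability as close to one as we wish, $F$ has variance at most $3$ and the points $\pm Z_i$ are more than $4\varepsilon$ apart. In that case $H(2\varepsilon)=1$, so $\omega_t\le2\varepsilon$ for $t\ge2$ and $S_F(T)\le3$. Some such realization of $F$ has regret at least $c\sqrt T/2$. ∎

### A.5 The Incumbent-Price Problem

**Proof of Theorem 4.** Let $\beta$ vary linearly over $[b_{\min},b_{\max}]$ as $x$ varies over $[0,1]$. Then (A.1) holds, and $|d_x(p)-d_y(p)|\le C_1|x-y|$.

Put $K=256$. If $\omega_{Ks}>0$, take $\delta=\omega_{Ks}\min\{1/2,1/(2C_1)\}$ in (A.3). Then $\bar\eta_i\le1/(Ks)$ for every $i$, so $\mathcal E_s\ge c\,\omega_{Ks}^2$. The lower bound follows from $\mathcal E_1\ge c$ and

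$$\sum_{t\le T}\omega_t^2\le K+K\sum_{t\le T}\omega_{Kt}^2.$$

For the upper bound, use epochs of length $m=2^i$ and charge the greedy price $q$ throughout each one. Apply the selection estimator with $b=0$ and auxiliary variables $U_s$. Estimate $\beta$ by projecting $(\hat a-\hat D)/(q-\hat p)$ onto $[b_{\min},b_{\max}]$.

By compactness, greedy prices are bounded away from $\hat p$. Lemma 3(i) therefore shows that the next greedy price has mean squared error at most $C_F\omega_m^2$. Sum over epochs as in Lemma 2. ∎

### A.6 The Examples in Section 3.6

For a uniform law of unit width, $H^2(y)=|y|$ when $|y|\le1$. For the standard exponential law, $H^2(y)=1-e^{-|y|/2}$.

For a gamma law with shape $\nu\le2$, let $\psi=\sqrt f$, which is proportional to $x^{(\nu-1)/2}e^{-x/2}$. Consider $\int(\psi(x)-\psi(x-y))^2dx$ for small $y>0$. The range $(0,y)$ contributes order $y^\nu$, and the range $(y,2y)$ contributes $O(y^\nu)$. By the mean value theorem, the rest contributes $O\big(y^2+y^2\int_y^1x^{\nu-3}dx\big)$. This is $O(y^\nu)$ for $\nu<2$. For $\nu=2$, the derivative $\psi'$ is positive and of order $x^{-1/2}$ near zero, so the contribution has exact order $y^2\log(1/y)$.

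The blurred uniform law is log-concave. Before centering, its density is $f(x)=\Phi(x/\tau)-\Phi((x-1)/\tau)$, where $\Phi$ is the standard normal distribution function. For $x\le1/2$ we have $f(x)\ge\Phi(x/\tau)/2$ and $|f'(x)|\le\Phi'(x/\tau)/\tau$. By symmetry, $I(F)\le C/\tau$. Since $H^2(y)\le I(F)y^2/8$ and blurring does not increase $H$, we get $H^2(y)\le C\min\{y^2/\tau,|y|\}$.

Conversely, $F(0)\le\tau$ and $F(y)-F(0)\asymp y$ for $0\le y\le1$. Hence

$$2H^2(y)\ge\big(\sqrt{F(y)}-\sqrt{F(0)}\big)^2\ge c\,y^2/(\tau+y).$$

It follows that $\omega_t\asymp1/t+\sqrt{\tau/t}$ for $t\ge1$. Theorem 1 and Theorem 3 then give the stated rate.

## Appendix B: Proofs of the Results in Section 4

**Proof of Theorem 5.** Let $\varphi(\theta)=-(B+B^{\mathsf T})^{-1}\alpha$. Start at an interior point of $\Theta$ and vary only $\alpha_1$ and $B_{11}$, according to

$$\dot B_{11}=\varepsilon,\qquad \dot\alpha_1=-\varepsilon\,\varphi_1(\theta_x),\qquad x\in[0,1].$$

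For small $\varepsilon>0$ the solution exists and stays in $\Theta$. Differentiating the first-order condition $\alpha+(B+B^{\mathsf T})\varphi=0$ gives

$$\dot\varphi_1=-\varepsilon\,\varphi_1\,\mathbf e_1^{\mathsf T}(B+B^{\mathsf T})^{-1}\mathbf e_1,$$

which is bounded above and below by positive constants. Only the demand for product 1 changes along the curve, and its derivative in $x$ is $\varepsilon(p_1-\varphi_1(\theta_x))$.

Thus (A.1) and (A.2) hold with the price and the optimal price replaced by their first coordinates. The shocks are independent across products, so the distance $\eta_x$ involves only product 1. Regret in period $t$ is at least $c\,\mathbb E(p_{1t}-\varphi_1)^2$. The proofs of Lemma 1 and Theorem 1 now apply to the first coordinate without change. ∎

**Proof of Theorem 6.** Let $p^*$ be the optimal price and $\zeta(m)=\omega_{m/C}+\sigma^2/m$, with $C$ as in Lemma 4. That lemma applies to each $\hat b_{lj}$, because its proof uses only that the two samples come from translates of $F$.

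We have $\partial_jR(q)=d_j(q)+\sum_lq_l\,\partial_jd_l(q)$, and each difference quotient has bias at most $Mh/2$. By (A.16),

$$\mathbb E\min\{1,\|\hat g-\nabla R(q)\|^2\}\le C\zeta(m),\qquad \mathbb Eh^2\le C\zeta(m).$$

The projected step based on the exact gradient fixes $p^*$ and is a contraction with factor $1-\mu/L$. The actual step differs from it by at most $\min\{\operatorname{diam}\mathcal Q,\ \|\hat g-\nabla R(q)\|/L\}$. By Minkowski's inequality, one round therefore changes the root mean squared distance $x$ between the base price and $p^*$ to at most $(1-\mu/L)x+C\sqrt{\zeta(m)}$.

Let $x_i$ be this distance at the start of epoch $i$. Throughout the epoch it is at most $x_i+C\sqrt{\zeta(m_i)}$. By the choice of the number of rounds, $x_{i+1}\le x_i/4+C\sqrt{\zeta(m_i)}$. Consequently,

$$m_{i+1}x_{i+1}^2\le\tfrac14\,m_ix_i^2+Cm_i\zeta(m_i).$$

Since $\nabla R(p^*)=0$, the loss at price $p$ is at most $L\|p-p^*\|^2/2$. Epoch $0$ costs at most a constant. An epoch $i\ge1$ that starts by period $T$ has $m_i\le T$ and costs at most $Cm_i(x_i^2+\zeta(m_i))$. Summing the last display, we bound the total regret by

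$$C+C\sum_{i:\,m_i\le T}m_i\zeta(m_i)\le C+C\sum_{t\le T}\zeta(t).$$

Inequality (2.4) and $S_F(T)\ge1$ complete the proof. ∎
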